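# Lower Bounds for Certifying Rule Ensembles using Sums of Hierarchical Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much search is saved by the stopping test of Hierarchical Kernel Learning (HKL) and of its ρ-norm generalization for rule ensembles. The test disposes of many rules at once by summing the s-th powers of their kernel terms. We prove unconditional lower bounds for all tests of this form. We assume that the problem on the active set is solved exactly, that its solution is non-zero, and that the tolerance is at most its regularization term.

For fixed geometric weights with base above 1, we determine the exponential growth rate of the active set in the number p of propositions. The rate is the same on every data set whose propositions come in complementary pairs. With base 2 and the hinge loss, the published algorithm activates 2^{(0.184…)p} rules, up to factors polynomial in the problem parameters.

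Our main result covers arbitrary positive weights chosen without the labels. Suppose a solution on m examples is certified using N active nodes and tests. Then each rule's share of the solution is at most N(2m)^s times its probability under a distribution that does not depend on the labels. These tests therefore save at most a factor of order m^s over enumerating a fixed list of rules. An example attains this trade-off up to logarithmic factors, for every fixed rule length.

## 1. Introduction

A rule ensemble predicts with a weighted sum of conjunctions of simple propositions (Cohen & Singer, 1999; Friedman & Popescu, 2008). A useful ensemble has few rules, but they are chosen from exponentially many candidates. A learner that claims optimality must therefore account for a vast number of rules that it never inspects.

Hierarchical Kernel Learning (Bach, 2008; 2009) offers a way of doing so. It solves the problem on an active set, and then tests each node on the boundary of that set using one sum of kernels over the node's descendants. Jawanpuria et al. (2011; 2015) apply this to conjunctions and generalize the regularizer to ρ ∈ (1,2]. Their optimality theorem sums the kernel terms raised to the power ρ/(2(ρ−1)). Their algorithm relaxes this power to 1, arguing that little is lost because long rules cover few examples. They bound the running time in terms of the final active set, and describe it as polynomial in the hull of the selected rules, which is the set of all their sub-conjunctions.

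We show that the active set is not polynomially bounded by this hull, and we ask how far the method can be repaired. One may change the weights in the regularizer, undo the relaxation, or design better sums. The first and third changes together save at most a factor of order m over enumeration, where m is the sample size. Undoing the relaxation raises this factor to the power ρ/(2(ρ−1)), and this gain is attainable.

The closest earlier lower bounds concern a single kernel. Khardon et al. (2005) show that the perceptron with the conjunction kernel can make exponentially many mistakes. The large diagonal of that kernel also drives our first theorem. Warmuth & Vishwanathan (2005) bound what can be learned within the span of the examples. Their argument does not apply directly to HKL, whose kernel depends on the labels, and our main theorem is an analogue for certified HKL solutions. Song et al. (2026) show that, under distributional assumptions, a related active set rule is unlikely to admit long conjunctions. We bound the work needed before the search can stop.

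Our main tool is the change of density of Lewis (1978), in a block form (see Manoj & Ovsiankin, 2025). The contribution here is its connection to optimality certificates.

Section 2 defines the certificates. Section 3 treats geometric weights, and Section 4 proves the bounds for general weights. Section 5 gives the matching example, and Section 6 concludes.

## 2. Rule Ensemble Learning and its Certificates

Let $(x_1,y_1),\dots,(x_m,y_m)$ be the training data and $\mathcal V$ a finite directed acyclic graph. The sets $A(w)$ and $D(w)$ of ancestors and descendants both contain $w$. The hull of a set of nodes is the set of all their ancestors.

Node $w$ has a feature map $\phi_w$, a weight $d_w>0$, and a Gram matrix $K_w$ with entries $\langle\phi_w(x_i),\phi_w(x_j)\rangle$. Note that $K_w$ does not involve the labels. In the *conjunction lattice*, the nodes are the subsets of $p$ propositions, $A(w)$ consists of the subsets of $w$, and $\phi_w(x)\in\{0,1\}$ indicates that $x$ satisfies all of $w$.

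The predictor is $F(x)=\sum_w\langle f_w,\phi_w(x)\rangle-b$. For $\rho\in(1,2]$ and a finite convex loss $l$, generalized HKL solves

$$\min_{f,b}\ \tfrac12\Omega(f)^2+C\sum_{i=1}^m l(y_i,F(x_i)),\qquad \Omega(f)=\sum_{v}d_v\|f_{D(v)}\|_\rho, \tag{1}$$

where $\|f_U\|_\rho^\rho=\sum_{w\in U}\|f_w\|^\rho$. The case $\rho=2$ is HKL. We write

$$\bar d_w=\sum_{v\in A(w)}d_v,\qquad \bar\rho=\frac{\rho}{2(\rho-1)},$$

so that $2\bar\rho$ is the exponent conjugate to $\rho$.

An *active set* $\mathcal W$ is a set equal to its hull. A *reduced pair* $(f,\gamma)$ consists of an exact solution of (1) among vectors supported on $\mathcal W$, together with a dual solution $\gamma\in\mathbb R^m$. For the hinge loss, $\gamma_i=y_i\alpha_i$ with $0\le\alpha_i\le C$. Put $c_w=\sum_i\gamma_i\phi_w(x_i)$, so that $\|c_w\|^2=\gamma^\top K_w\gamma$. Stationarity in $f$ says that

$$\langle c,h\rangle\le\Omega(f)\,\Omega(h)\ \text{ for all } h \text{ supported on }\mathcal W,\ \text{ with equality at } h=f. \tag{2}$$

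We need three consequences. First, taking $h$ supported on one node gives

$$\|c_w\|\le\bar d_w\,\Omega(f)\qquad(w\in\mathcal W). \tag{3}$$

Second, $\Omega$ is differentiable in the block $f_w$ whenever $f_w\ne0$, and then

$$\|c_w\|=\Omega(f)\sum_{v\in A(w)}d_v\left(\frac{\|f_w\|}{\|f_{D(v)}\|_\rho}\right)^{\rho-1}. \tag{4}$$

Third, $\Omega(h)\ge\Omega(h_{\mathcal W})+\sum_{w\notin\mathcal W}d_w\|h_w\|$ for every $h$. Hence the pair remains optimal on every larger active set, including $\mathcal V$, provided that

$$\|c_w\|\le d_w\,\Omega(f)\qquad(w\notin\mathcal W). \tag{5}$$

A *source* is a node outside $\mathcal W$ whose other ancestors all lie in $\mathcal W$. Given a tolerance $\epsilon\ge0$, let $\Lambda^2=\Omega(f)^2+2\epsilon$. For $1\le s\le\bar\rho$, the test at a source $t$ is

$$\sum_{w\in D(t)}\left(\frac{\|c_w\|}{\sum_{v\in A(w)\cap D(t)}d_v}\right)^{2s}\le\Lambda^{2s}. \tag{6}$$

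Theorem 1 of Jawanpuria et al. (2011) uses $s=\bar\rho$, which we call the *original test*. Their algorithm uses $s=1$, the *relaxed test*. It starts from the top node, adds the sources that fail, solves again, and stops when none fails.

Our bounds apply to a wider class of tests.

**Definition.** Let $1\le s\le\bar\rho$. An *$s$-certificate* consists of an active set $\mathcal W$, a reduced pair with $f\ne0$, a tolerance $\epsilon\le\frac12\Omega(f)^2$, and non-negative vectors $\pi_1,\dots,\pi_J\in\mathbb R^{\mathcal V}$ such that

- (a) $\sum_w\pi_{jw}\|c_w\|^{2s}\le\Lambda^{2s}$ for every $j$;
- (b) $\max_j\pi_{jw}\ge\bar d_w^{-2s}$ for every $w\notin\mathcal W$.

Its *size* is $N=|\mathcal W|+J$.

Condition (b) is forced if the tests are to bound the dual norm of $c$ by $\Lambda$ for arbitrary kernels. A vector supported on $w$ has dual norm at least $\|c_w\|/\bar d_w$. If (b) failed at $w$, such a vector could pass every test with dual norm above $\Lambda$.

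The vectors $\pi_j$ may depend on the labels and need not be efficiently computable. The tests (6) satisfy (b), because every inactive node descends from a source and the denominators are at most $\bar d_w$. The algorithm handles every active node and every source, so its running time is at least $N$.

Adding the inequalities (a), and using (b) outside $\mathcal W$ and (3) inside it, we see that every $s$-certificate satisfies

$$\sum_{w\in\mathcal V}\left(\frac{\|c_w\|}{\bar d_w}\right)^{2s}\le N\Lambda^{2s},\qquad \Lambda^2\le2\,\Omega(f)^2. \tag{7}$$

## 3. Certificates using Geometric Weights

We begin with the conjunction lattice and the standard weights $d_v=a^{|v|}$, for a fixed $a>1$. Suppose that every example satisfies exactly $n$ propositions. This holds with $n=p/2$ when the propositions come in complementary pairs. The propositions of Jawanpuria et al. (2011) do so unless a numerical value equals one of the thresholds.

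Each example then satisfies $2^n$ conjunctions. Their contributions to (6) could be small only through cancellation between examples, and the following lemma limits such cancellation. Related facts about sparse polynomials go back to Karpinski & Luby (1993). Removing the high-degree terms first is similar to a step of Lovett & Zhang (2015).

**Lemma 1.** *For $0<r<1$ there is a constant $B$ with the following property. If $P$ is a multilinear polynomial with at most $m$ monomials, and the $z_j$ are independent Bernoulli($r$) variables, then $\mathbb E\,P(z)^2\ge P(0)^2/(2m)^B$.*

*Proof.* Write $z_j=z_j'z_j''$ with independent Bernoulli($\tau$) factors, where $\tau=\sqrt r$. Define $L$ by $\tau^L=1/(2m)$. With probability at least $1/2$, substituting $z'$ removes every monomial of degree above $L$. The remaining polynomial $Q(z'')$ has $Q(0)=P(0)$.

Expand $Q$ in the orthonormal basis $\psi_T=\prod_{j\in T}(z_j''-\tau)/\sqrt{\tau(1-\tau)}$. Only subsets $T$ of its monomials occur, and $\psi_T(0)^2=(\tau/(1-\tau))^{|T|}$. The sum of these values over the subsets of one monomial is at most $(1-\tau)^{-L}$. By Cauchy–Schwarz,

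$$Q(0)^2\le m(1-\tau)^{-L}\,\mathbb E\,Q^2.$$

Hence $\mathbb E\,P^2\ge P(0)^2(1-\tau)^L/(2m)$. This is the claim with $B=1+\ln(1-\tau)/\ln\tau$. □

Let $H$ denote the binary entropy in bits, and put

$$\theta=(1+a)^{-2s},\qquad G=a^{2s}(1+\theta),\qquad \kappa_0=\frac{\ln(1+\theta)}{\ln G},\qquad \kappa=\min\{\kappa_0,\tfrac12\}.$$

The next theorem shows that the best case and the worst case of the algorithm have the same exponent.

**Theorem 1.** *Let $d_v=a^{|v|}$ with $a>1$, and take any data set in which every example satisfies exactly $n$ propositions. The following hold, with implied constants depending only on $a$ and $s$.*

1. *Every $s$-certificate has size $N\ge(1+\theta)^n/(2m)^{O(1)}$.*
2. *Every $s$-certificate given by the tests (6) has $|\mathcal W|\ge2^{H(\kappa)n}/(2mn)^{O(1)}$.*
3. *With the hinge loss and $\epsilon>0$, the active set algorithm using (6) stops with $|\mathcal W|\le2^{H(\kappa)n}\big(2m(1+C/\sqrt\epsilon)\big)^{O(1)}$.*

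*Proof.* Identify each example with the set of propositions it satisfies. Merge identical sets, adding their coefficients $\gamma_i$.

In a certificate $f\neq0$. At a maximal node $w$ of its support, (4) gives $|c_w|\ge d_w\Omega(f)\ge\Omega(f)$. Hence some example $X$ has $|\gamma_X|\ge\Omega(f)/m$.

Fix $t\subseteq X$. Form a random $w$ by adding to $t$ each element of $X\setminus t$ independently with probability $\theta/(1+\theta)$. Let $z_j$ indicate that $j\notin w$. Then

$$c_w=\sum_{X'\supseteq t}\gamma_{X'}\prod_{j\in X\setminus X'}z_j .$$

All examples have the same size, so the constant term of this polynomial is $\gamma_X$. Lemma 1, Jensen's inequality and $\Lambda^2\le2\Omega(f)^2$ give

$$\sum_{w\supseteq t}\theta^{|w|-|t|}|c_w|^{2s}\ \ge\ (1+\theta)^{n-|t|}\,\mathbb E|c_w|^{2s}\ \ge\ \frac{(1+\theta)^{n-|t|}\Lambda^{2s}}{\Gamma}, \tag{8}$$

where $\Gamma=(2m)^{s(B+2)}$. Since $\bar d_w=(1+a)^{|w|}$, part 1 follows from (7) and (8) with $t=\emptyset$.

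For part 2, the denominator in (6) is $a^{|t|}(1+a)^{|w|-|t|}$. By (8), the left side of (6) is at least $(1+\theta)^nG^{-|t|}\Lambda^{2s}/\Gamma$. So every $t\subseteq X$ with $|t|<\kappa n-\log_G\Gamma$ fails the test.

All such $t$ lie in $\mathcal W$, since otherwise a minimal subset of $t$ outside $\mathcal W$ would be a failing source. Let $\ell=\lceil\kappa n-\log_G\Gamma\rceil-1$. If $\ell<0$, then $n=O(\log 2m)$ and the claim is trivial. Otherwise, by concavity of $H$,

$$|\mathcal W|\ge\binom n\ell\ge\frac{2^{nH(\ell/n)}}{n+1}\ge\frac{2^{\ell H(\kappa)/\kappa}}{n+1}.$$

As $\ell\ge\kappa n-O(\log 2m)$, this proves part 2.

For part 3, consider any iteration. A node $t$ contained in no example passes the test. For any other node, the triangle inequality and $\|\gamma\|_1\le Cm$ bound the left side of (6) by $(Cm)^{2s}(1+\theta)^nG^{-|t|}$. Since $\Lambda^2\ge2\epsilon$, every added node is a subset of an example and has length at most $\kappa_0n+\Delta$, where $\Delta=O(\log(2+Cm/\sqrt\epsilon))$.

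If $\kappa_0\ge1/2$, there are at most $m2^n$ such nodes. Otherwise, with $\xi=\kappa/(1-\kappa)<1$, their number is at most

$$m\,\xi^{-(\kappa n+\Delta)}(1+\xi)^n=m\,2^{H(\kappa)n}\xi^{-\Delta}.\qquad\square$$

*Table 1. The exponents in Theorem 1 for $a=2$.*

| Test | $s$ | Exact rate for (6): $H(\kappa)$ | Lower bound for any certificate: $\log_2(1+\theta)$ |
|---|---|---|---|
| Relaxed, any ρ | 1 | 0.368 | 0.152 |
| Original, ρ = 1.5 | 1.5 | 0.125 | 0.052 |
| Original, ρ = 1.1 | 5.5 | 1.6·10⁻⁵ | 8.1·10⁻⁶ |

Table 1 shows that the relaxation is costly. Redesigning the sums can help only by a constant factor in the exponent. For fixed $s$ this factor tends to 1 as $a\to\infty$, since both rates are asymptotic to $\theta/\ln2$. These statements are asymptotic, and they are consistent with fast runs on data with few propositions.

The size of the solution plays no role in the theorem. For instance, take $a=2$, the hinge loss, and two oppositely labelled examples that differ in one complementary pair of propositions. Solve on the top node and that pair. Every other single proposition has $c_w=0$. For $|w|\ge2$, applying (3) to the pair gives $|c_w|\le3\Omega(f)\le d_w\Omega(f)$. By (5), the optimum has a hull of at most three nodes. Yet certifying it by the relaxed test requires $2^{(0.368\ldots)n}/n^{O(1)}$ active nodes.

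It is natural to respond by letting $a$ grow with $p$, or by using other weights altogether. The next section bounds what any such choice can achieve.

## 4. Generalized Lower Bound

This section contains the main result. We first construct a distribution on the nodes from the unlabelled inputs. The lemma is the block form of Lewis's theorem, and we include the proof for completeness.

**Lemma 2.** *Let $(M_w)$ be a finite family of positive semidefinite $m\times m$ matrices, and let $s\ge1$. There is a probability vector $\mu$ such that, for all $w$ and all $\gamma\in\mathbb R^m$,*

$$(\gamma^\top M_w\gamma)^s\le m^s\mu_w\sum_u(\gamma^\top M_u\gamma)^s.$$

*Proof.* The claim is trivial if all the matrices vanish. Otherwise, discard the zero matrices and restrict to the range of $\sum_wM_w$. This can only decrease $m$, and it makes the sum positive definite.

Maximize $\det P$ over the compact set $\{P\succeq0:\sum_w(\operatorname{tr}M_wP)^s\le1\}$. The maximizer is positive definite, and the numbers $t_w=\operatorname{tr}M_wP$ satisfy $\sum_wt_w^s=1$. The Lagrange condition is $P^{-1}=\lambda\sum_ut_u^{s-1}M_u$. Multiplying by $P$ and taking traces gives $\lambda=m$.

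Since $P^{1/2}M_wP^{1/2}$ has trace $t_w$, we have $M_w\preceq t_wP^{-1}$. By Hölder's inequality,

$$\gamma^\top M_w\gamma\le m\,t_w\sum_ut_u^{s-1}\gamma^\top M_u\gamma\le m\,t_w\Big(\sum_u(\gamma^\top M_u\gamma)^s\Big)^{1/s}.$$

Take $\mu_w=t_w^s$. □

Call $\|f_w\|^\rho/\|f\|_\rho^\rho$ the *share* of node $w$. The shares sum to 1.

**Theorem 2.** *Fix any graph $\mathcal V$, kernels, inputs $x_1,\dots,x_m$, positive weights $d$, and $s\ge1$. There is a probability vector $\mu$ on $\mathcal V$ with the following property. For all labels, losses, values of $C$, and $\rho$ with $\bar\rho\ge s$, every solution with an $s$-certificate of size $N$ satisfies*

$$\frac{\|f_w\|^\rho}{\|f\|_\rho^\rho}\le N(2m)^s\mu_w\qquad\text{for all }w\in\mathcal V.$$

*Proof.* Apply Lemma 2 to $M_w=K_w/\bar d_w^{\,2}$. These matrices depend only on the kernels, inputs and weights. By (7),

$$\left(\frac{\|c_w\|}{\bar d_w\,\Omega(f)}\right)^{2s}\le N(2m)^s\mu_w. \tag{9}$$

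Suppose $f_w\ne0$. Since $\|f_{D(v)}\|_\rho\le\|f\|_\rho$, equation (4) shows that the left side of (9) is at least $(\|f_w\|/\|f\|_\rho)^{2s(\rho-1)}$. The base is at most 1 and $2s(\rho-1)\le\rho$, so this is at least the share of $w$. □

Thus a list of at most $N(2m)^s/\delta$ rules can be drawn up before any label is seen. It contains every rule that can receive share $\delta$ or more in a solution certified at size $N$. If the target is a uniformly random member of a family $\mathcal F$ of rules, independent of the inputs and weights, it can receive such a share with probability at most $N(2m)^s/(\delta|\mathcal F|)$. The case $s=1$ covers the test of Bach (2009), with arbitrary kernels.

Theorem 2 leaves room for rules of very small share, which might still matter for prediction. We can include these when longer rules have at least the weight of their sub-rules. Call the weights *non-decreasing* if $u\subseteq v$ implies $d_u\le d_v$.

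**Theorem 3.** *On the conjunction lattice, fix the inputs, non-decreasing positive weights, $s\ge1$, and integers $N\ge1$ and $k\ge0$. There is a list $\mathcal L$ of conjunctions of length $k$, with*

$$|\mathcal L|\le\binom{\lfloor\log_2N\rfloor}{k}4^{ks}\,N(2m)^s,$$

*that has the following property. For all labels, losses, values of $C$, and $\rho$ with $\bar\rho\ge s$, if $f$ has an $s$-certificate of size at most $N$, then $\mathcal L$ contains every node of length $k$ in the hull of the support of $f$.*

*Proof.* Let $v$ be such a node. Put

$$U=\{w\supseteq v:f_w\ne0\},\qquad T=\sum_{u\supseteq v}d_u\|f_{D(u)}\|_\rho>0.$$

Multiply (4) by $|f_w|$, sum over $w\in U$, and keep only the ancestors that contain $v$. This gives

$$\sum_{w\in U}|c_w||f_w|\ge\Omega(f)\,T.$$

The vector $(\bar d_wf_w)_{w\in U}$, extended by zeros, equals $\sum_ud_uf_{D(u\cup v)}$. The map $u\mapsto u\cup v$ is $2^k$-to-one, and $d_u\le d_{u\cup v}$. So this vector has $\rho$-norm at most $2^kT$.

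By Hölder's inequality, $(c_w/\bar d_w)_{w\in U}$ has $2\bar\rho$-norm at least $2^{-k}\Omega(f)$. Its $2s$-norm is no smaller. Summing (9) over $U$ now gives

$$\mu(U)\ge\frac{1}{4^{ks}N(2m)^s}. \tag{10}$$

Every $w\in U$ has its $2^{|w|}$ ancestors in $\mathcal W$, so $|w|\le\log_2N$. Let $\mathcal L$ consist of those $v$ of length $k$ for which $\mu(\{w\supseteq v:|w|\le\log_2N\})$ is at least the right side of (10). Each $w$ is counted for at most $\binom{\lfloor\log_2N\rfloor}k$ nodes $v$, which gives the bound on $|\mathcal L|$. □

For the relaxed test, summing over $k$ gives at most $2mN^{\log_210}$ rules in total. With non-decreasing weights, every ensemble certified at polynomial size therefore lies in one linear space of polynomial dimension, fixed before the labels are seen.

## 5. A Matching Example

We now show that the dependence on $N$ and $m$ in Theorems 2 and 3 is correct.

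Take $n$ independent Boolean features, each equal to 1 with probability $1/3$, and use their $2n$ literals as propositions. Choose a uniformly random set $S$ of $k$ features, independently of the inputs. Label each example by $\chi_S(x)=\prod_{i\in S}(1-2x_i)$. The error of a predictor $F$ is $\Pr[\chi_S(x)F(x)\le0]$.

This problem is easy. Each feature in $S$ has covariance of magnitude $4/3^{k+1}$ with the label, and every other feature has covariance zero. Single-feature statistics identify $S$ from $O(9^k\log n)$ examples.

The construction in part 2 below is a primal–dual witness argument in the manner of Wainwright (2009).

**Theorem 4.** *Fix $k\ge1$, $\rho\in(1,2]$ and $s\in[1,\bar\rho]$. There is a constant $M$ such that the following hold for all large $n$.*

1. *Let the weights be non-decreasing and chosen from the inputs alone. Suppose that, with probability at least $1/2$, some solution of error below $3^{-k}$ has an $s$-certificate of size at most $N$. Then*
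$$Nm^s\ge\frac{n^k}{M\log^kn}.$$
2. *For each $j\in\{1,\dots,k\}$, there are non-decreasing weights depending only on rule length, and a value of $C$, with the following property for the hinge loss. If $m\ge Mn^{(k-j)/s}\log n$, then with probability at least $0.9$ the optimum of (1) has error zero and has an $s$-certificate given by (6), with $\epsilon=0$ and $N\le Mn^j$. This optimum uses only features in $S$, and gives share at least $1/M$ to a rule that mentions all of them.*

*Proof.* For part 1, suppose that no selected rule mentions every feature in $S$. Then $\sum_{x_S}\chi_S(x)F(x)=0$ for each setting of the other features. One of these $2^k$ points is misclassified, so the error is at least $3^{-k}$.

A smaller error therefore requires a node in the hull consisting of one literal from each feature in $S$. Conditioning on the inputs and applying Theorem 3 gives

$$\tfrac12\binom nk\le\binom{\lfloor\log_2N\rfloor}k4^{ks}N(2m)^s.$$

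The claim is immediate if $N\ge n^k$. Otherwise it follows from $\log_2N\le k\log_2n$.

For part 2, take $d_v=e_{|v|}$, where

$$e_\ell=8^{(k+1)\ell}\,n^{\max(\ell-j,0)/(2s)},\qquad C=16^ke_k^2.$$

These weights satisfy $e_{\ell+\ell'}\ge e_\ell e_{\ell'}$. Let $\mathcal V_S$ be the set of the $4^k$ conjunctions of literals on $S$. Call the other literals *irrelevant*.

*The solution.* Let $(f,b)$ minimize $\frac12\Omega(f)^2$ over vectors supported on $\mathcal V_S$, subject to $\chi_S(z)F(z)\ge1$ for all $z\in\{0,1\}^S$. Write $\Omega=\Omega(f)$. Putting coefficients $\pm1$ on the $2^k$ rules that specify $z$ completely is feasible, so $\Omega\le4^ke_k$.

By (2) and complementary slackness, the multipliers $\alpha_z\ge0$ satisfy $\sum_z\alpha_z=\Omega^2\le C$. Let $I_z$ be the set of examples with $x_S=z$. If no $I_z$ is empty, dividing $\alpha_z$ equally over $I_z$ gives a reduced pair for (1) on $\mathcal V_S$.

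*The remaining correlations.* Put $\nu=1/(4^ke_k)$. With probability at least $0.95$, every $I_z$ has size at least $m/(2\cdot3^k)$. Condition on these sets.

For a conjunction $u'$ of $\ell\ge1$ irrelevant literals, we require the average of $\phi_{u'}$ over each $I_z$ to be within $\nu\sqrt\ell$ of $\mathbb E\phi_{u'}$. By Hoeffding's inequality, this fails for some $z$ and $u'$ with probability at most

$$\sum_{\ell\ge1}2^{k+1}(2n)^\ell\exp(-3^{-k}m\nu^2\ell).$$

Since $\nu^{-2}=O(n^{(k-j)/s})$, this is at most $0.05$ when $M$ is large.

Write a node outside $\mathcal V_S$ as $w=u\cup u'$, where $u\in\mathcal V_S$ and $u'$ consists of $\ell\ge1$ irrelevant literals. Using (3) for $u$, and $\nu\Omega\le1$,

$$|c_w|\le|c_u|+\Omega^2\nu\sqrt\ell\le(4^ke_{|u|}+2^\ell)\,\Omega\le4^k2^\ell e_{|u|}\,\Omega.$$

As $d_w\ge e_{|u|}e_\ell$, it follows that

$$\frac{|c_w|}{d_w}\le2^{-(k+2)\ell}\,n^{-\max(\ell-j,0)/(2s)}\,\Omega. \tag{11}$$

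In particular (5) holds, so the pair is optimal on every active set containing $\mathcal V_S$.

*The certificate.* Let $\mathcal W$ contain the nodes with fewer than $j$ irrelevant literals. The sources are the conjunctions consisting of exactly $j$ irrelevant literals and nothing else. Hence $N=O(n^j)$.

A source has at most $4^k(2n)^i/i!$ descendants with $j+i$ irrelevant literals. Each denominator in (6) is at least $d_w$. By (11), the left side of (6) is at most

$$4^k\sum_{i\ge0}\frac{(2n)^i}{i!}\,4^{-(k+2)}\,n^{-i}\,\Omega^{2s}=\frac{\exp(2)}{16}\,\Omega^{2s}<\Omega^{2s}.$$

So every source passes with $\epsilon=0$.

*The share.* The sum $\sum_z\chi_S(z)F(z)$ is a signed sum of the coefficients of the $2^k$ rules that specify $z$ completely. It is at least $2^k$, so one of these coefficients has magnitude at least 1. It is also at most $\Omega/e_k\le4^k$. All its terms $\chi_S(z)F(z)$ are positive, so $|F(z)|\le4^k$ for all $z$.

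It remains to bound $\|f\|_\rho$. Consider the closed cone of vectors $h$ that vanish wherever $f$ does and satisfy $h_wf_w\ge0$. No non-zero $h$ in this cone represents a constant function. Otherwise, subtracting a small multiple of $h$ from $f$ and adjusting $b$ would preserve $F$ and decrease $\Omega$.

By compactness, $\|h\|_\rho$ is bounded on this cone by a constant times the uniform distance of $\sum_wh_w\phi_w$ from the constants. There are at most $3^{4^k}$ possible cones, so the constant depends only on $k$ and $\rho$. Taking $h=f$ gives $\|f\|_\rho=O(1)$. □

At the smallest sample size allowed in part 2, we have $Nm^s=O(n^k\log^sn)$ for every $j$. By averaging, there is a single sample of inputs on which part 2 holds for at least 90% of the sets $S$. Theorems 2 and 3 are therefore attained within logarithmic factors.

The example also separates the two tests of Jawanpuria et al. (2011). Take $\rho=1.1$, $k=12$, and $m$ a sufficiently large multiple of $n^2\log n$. The original test admits a certificate of size $O(n)$. The relaxed test requires size $n^{10}/\mathrm{polylog}(n)$ to certify a predictor of error below $3^{-12}$, for all non-decreasing weights chosen without the labels.

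## 6. Conclusions

We bounded what can be gained by certifying optimality through sums of kernel terms. With fixed geometric weights, the active set has the same exponential growth rate on all the data sets covered by Theorem 1. With any weights chosen without the labels, the saving over a fixed list of rules is at most of order $m$ for the relaxed test and $m^{\bar\rho}$ for the original test. Both savings are attainable up to logarithmic factors.

These are bounds on certificates for exactly solved reduced problems, and they do not establish the computational hardness of (1). In particular, they do not cover pruning bounds that use the fact that a rule covers only examples covered by its sub-rules (Kudo et al., 2004; Nakagawa et al., 2015).

Two questions remain open. Theorem 4 exhibits a small active set, but we have not shown that the algorithm reaches it from the top node. For fixed $a$, the best exponent over all certificates is determined only between the two rates in Table 1.
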